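\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cir}{\mathit{circ}}
\newcommand{\nsw}{\mathit{nsw}}
\newcommand{\cqneg}{\ensuremath{\mathrm{CQ}^{\neg}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{Tractability Without Long $\beta$-Cycles for\\ Conjunctive Queries with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boolean conjunctive queries with negation (\cqneg) and propositional satisfiability (SAT) are tractable on hypergraphs of bounded nest-set width. All $\beta$-cycles of such hypergraphs are short, but many hypergraphs with only short $\beta$-cycles have large nest-set width. We ask whether short $\beta$-cycles alone guarantee tractability.

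We show that they do. For every fixed $k$, \cqneg{} evaluation, SAT and weighted MaxSAT are solvable in polynomial time on instances with no $\beta$-cycle of length greater than $k$. Arities and domains are unrestricted, and no decomposition has to be supplied. The degree of the polynomial depends on $k$, which is unavoidable unless $\mathsf{FPT}=\mathsf{W[1]}$. We also bound $\beta$-hypertree width by a function of the length of a longest $\beta$-cycle.
\end{abstract}

\section{Introduction}

Negation changes which hypergraphs make query evaluation easy. Conjunctive queries without negation are tractable under $\alpha$-acyclicity, whereas SAT and the evaluation of conjunctive queries with negation (\cqneg) remain \textsf{NP}-hard there. Both become tractable under the stronger condition of $\beta$-acyclicity~\cite{BB,OPS}.

Lanzinger~\cite{L} recalls three characterizations of $\beta$-acyclicity: every subhypergraph is $\alpha$-acyclic, the hypergraph can be emptied by removing nest points, and there is no $\beta$-cycle. Relaxing the first gives $\beta$-hypertree width~\cite{GP}. Relaxing the second gives his nest-set width ($\nsw$), and he shows that \cqneg{} evaluation is tractable when $\nsw$ is bounded. The third appears in his paper as an obstruction, since a $\beta$-cycle of length $\ell$ forces $\nsw\ge \ell-1$.

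This obstruction is far from the only one. Replacing each vertex of a triangle by many copies makes $\nsw$ arbitrarily large and creates no longer cycle. It is therefore natural to ask whether the elimination ordering is needed at all. \emph{Is a bound on the length of $\beta$-cycles already enough for tractability?}

Later work does not answer this question. Capelli, Carmeli, Irwin and Salvati~\cite{CCIS} extend tractability from bounded $\nsw$ to bounded $\beta$-hyperorder width. Del Pia and Khajavirad~\cite{DK} solve pseudo-Boolean optimization under bounded $\nsw$. A different line of work handles formulas given with a decomposition of bounded MIM-width~\cite{STV}. All three widths are unbounded on hypergraphs whose $\beta$-cycles have length at most four (Example~\ref{ex}).

We answer the question positively. Call the length of a longest $\beta$-cycle the \emph{$\beta$-circumference}. Our contributions are the following.
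\begin{itemize}
\item Boolean \cqneg{} evaluation has polynomial combined complexity on every class of bounded $\beta$-circumference (Theorem~\ref{thm:cq}). This strictly extends the tractability of \cqneg{} under bounded $\nsw$.
\item On the same classes, the total weight of the falsified clauses of a CNF formula can be minimized in polynomial time, even with weights of both signs (Theorem~\ref{thm:opt}). This covers SAT, weighted MaxSAT and pseudo-Boolean optimization in the sense of~\cite{DK}.
\item Bounded $\beta$-circumference lies strictly between bounded $\nsw$ and bounded $\beta$-hypertree width (Example~\ref{ex} and Theorem~\ref{thm:hw}).
\item SAT is $\mathsf{W[1]}$-hard parameterized by $\beta$-circumference (Theorem~\ref{thm:w1}), although it is fixed-parameter tractable parameterized by $\nsw$~\cite{L}.
\end{itemize}
The exponents we obtain are very large, and our algorithm does not count solutions. The proofs draw on recent work about graphs without long induced paths or cycles, most of all that of Huang and Zhou~\cite{HZ}. Section~\ref{sec:prev} describes what we take from it.

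After the preliminaries in Section~\ref{sec:prelim}, Section~\ref{sec:circ} collects basic properties of $\beta$-circumference. Section~\ref{sec:hw} proves a separator theorem and the bound on $\beta$-hypertree width. Section~\ref{sec:game} shows how to apply the separators recursively at bounded cost. The algorithm follows in Section~\ref{sec:cq}, and Section~\ref{sec:end} lists open problems.

\section{Preliminaries}\label{sec:prelim}

For a vertex $v$ of a graph, $N(v)$ and $N[v]$ are its open and closed neighborhoods. For a vertex set $X$, we let $N[X]=\bigcup_{v\in X}N[v]$ and $N(X)=N[X]\setminus X$. We identify paths and components with their vertex sets. Two sets \emph{touch} if they intersect or are joined by an edge. In a bipartite graph, a set is \emph{one-sided} if it is contained in one of the two sides.

\subsection{Hypergraphs, Acyclicity \& Width}

A \emph{$\beta$-cycle of length} $\ell\ge3$ in a hypergraph $H$ consists of distinct edges $e_1,\dots,e_\ell$ and distinct vertices $v_1,\dots,v_\ell$ such that, among these edges, exactly $e_i$ and $e_{i+1}$ contain $v_i$ (indices modulo $\ell$). Equivalently, it is an induced cycle with $2\ell$ vertices in the bipartite \emph{incidence graph} of $H$.

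A non-empty vertex set $s$ is a \emph{nest-set} if the sets $e\setminus s$, for the edges $e$ that meet $s$, form a chain under inclusion. The width $\nsw(H)$ is the least $k$ such that all vertices can be deleted by repeatedly deleting a nest-set of size at most $k$. The \emph{$\beta$-hypertree width} of $H$ is the largest hypertree width of a hypergraph formed by a subset of its edges. We need only one fact about hypertree width, namely its relation to hyperlinkedness.

\begin{proposition}[\cite{AGG}]\label{prop:agg}
Suppose that for every $X\subseteq E(H)$ there is a set $S$ of at most $h$ edges such that each component of $H-\bigcup S$ meets at most half of the edges in $X$. Then $H$ has hypertree width at most $3h+1$.
\end{proposition}

\subsection{Conjunctive Queries \& Formulas}

A \cqneg{} $q$ is a conjunction of literals $R(\vec v)$ and $\neg R(\vec v)$. A database $D$ explicitly lists a finite domain and the tuples of each relation. The evaluation problem takes $q$ and $D$ as input and asks whether some assignment of domain values to the variables satisfies all literals. The hypergraph $H(q)$ has the variable sets of the literals as its edges.

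A \emph{weighted formula} $\Phi$ is a set of clauses $C$ with integer weights $w_C$ written in binary. No clause contains a variable twice. The \emph{cost} of an assignment is the total weight of the clauses it falsifies. The hypergraph $H(\Phi)$ has the variable sets of the clauses as its edges. The incidence graph of $\Phi$ has a vertex for each variable and each clause, and ignores signs.

\subsection{Sampling}

A \emph{weighting} of a finite set is a non-negative function $\mu$ on it with total at most $1$. We use the minimax theorem for finite zero-sum games and the following two classical facts.

\begin{proposition}[\cite{Sauer,HW}]\label{prop:net}
Consider a set system of VC-dimension at most $d$.
\begin{enumerate}
\item It has at most $(p+1)^d$ distinct traces on any $p$ points.
\item For every weighting and every $\varepsilon>0$, there is a set of points of positive weight that meets all members of weight at least $\varepsilon$, and whose size is bounded in terms of $d$ and $\varepsilon$. We call it an \emph{$\varepsilon$-net}.
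\end{enumerate}
\end{proposition}

The \emph{dimension} of a family $\cY$ of vertex sets is the largest $p$ such that some $p$ members have all $2^p$ regions of their Venn diagram non-empty. This is the VC-dimension of the system of sets $\{Y\in\cY\mid v\in Y\}$, where $v$ ranges over the vertices. The dimension of a union of families is at most the sum of their dimensions. Intersecting all members with one fixed set increases the dimension by at most one.

\section{$\beta$-Circumference}\label{sec:circ}

\begin{definition}[$\beta$-Circumference]
The \emph{$\beta$-circumference} $\cir(H)$ is the maximum length of a $\beta$-cycle of $H$. If $H$ is $\beta$-acyclic, we put $\cir(H)=2$.
\end{definition}

By~\cite[Section~4]{L} we have $\cir(H)\le\nsw(H)+1$. There is no bound in the other direction.

\begin{example}\label{ex}
Let $L_1,L_2$ be disjoint sets of size $n\ge2$. Let $H_n$ have the edges $L_1\cup\{u\}$ for $u\in L_2$ and the edges $L_2\cup\{v\}$ for $v\in L_1$. A $\beta$-cycle that uses a vertex of $L_1$ has at most two edges of the first kind. A $\beta$-cycle that uses no vertex of $L_1$ has none, since such an edge has only one vertex in $L_2$. By symmetry, $\cir(H_n)\le4$.

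A nest-set that meets $L_1$ must contain all but at most one vertex of $L_2$, and vice versa. Hence $\nsw(H_n)\ge n$. The $\beta$-hyperorder width of~\cite{CCIS} is also at least $n$. Indeed, if the first eliminated vertex lies in $L_1$, say, then in the subhypergraph of edges of the first kind, all $n$ edges are needed to cover its neighborhood.

Incidence clique width and MIM-width are unbounded already on $\beta$-acyclic hypergraphs~\cite{GP,BCM}. Taking disjoint unions, we obtain a class with $\cir\le4$ on which all of these widths are unbounded.
\end{example}

Unlike nest-set width, $\beta$-circumference is unaffected by copying vertices.

\begin{lemma}\label{lem:twins}
Let $\cir(H)\le k$. Let $G$ arise from the incidence graph of $H$ by deleting vertices, attaching leaves, and adding copies of vertices with the same open neighborhood. Then every induced cycle of $G$ has at most $2k$ vertices.
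\end{lemma}
\begin{proof}
An induced cycle with more than four vertices contains no leaf and no two vertices with the same neighborhood. If one exists after an operation, then one of the same length therefore existed before it.
\end{proof}

In particular, the lemma applies to the incidence graph of a formula $\Phi$ with $\cir(H(\Phi))\le k$. For the rest of the paper we fix $k\ge3$ and put
\[
t=2k+1,\qquad \eta=(12t^2)^{-4},\qquad \theta=\frac{\eta}{125t^2}.
\]
A \emph{long hole} is an induced cycle with at least $t$ vertices. \emph{Throughout, $G$ is a bipartite graph with sides $A$ and $B$ and no long hole.} A \emph{constant} depends only on $k$ and on the other numerical parameters of the statement at hand, and never on $G$.

We will find long holes in two ways.

\begin{lemma}\label{lem:window}
If a connected set $W$ touches two vertices of an induced path of $G$, then between them the path has no $t-1$ consecutive vertices that $W$ does not touch.
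\end{lemma}
\begin{proof}
Otherwise there is a subpath with at least $t-1$ inner vertices of which $W$ touches exactly the two ends. The ends are not in $W$, since their neighbors on the subpath are untouched. A shortest path between the ends through $W$ closes a long hole.
\end{proof}

\begin{lemma}\label{lem:ring}
There are no connected sets $Q_j$, $j\in\mathbb Z_t$, in $G$ such that cyclically consecutive sets intersect and no other two of the sets touch.
\end{lemma}
\begin{proof}
Suppose there are. Label each $v\in\bigcup_jQ_j$ by an index $\lambda(v)$ with $v\in Q_{\lambda(v)}$. A step along an edge from $u$ to $v$ has a \emph{value} in $\{-1,0,1\}$ that is congruent to $\lambda(v)-\lambda(u)$ modulo $t$. The value of a closed walk, the sum over its steps, is thus a multiple of $t$.

For $v\in Q_j$ write $\lambda(v)\equiv j+g_j(v)$ with $g_j(v)\in\{-1,0,1\}$. Choose $z_j\in Q_j\cap Q_{j+1}$. Since $t\ge7$, a walk from $z_{j-1}$ to $z_j$ inside $Q_j$ has value $g_j(z_j)-g_j(z_{j-1})$, and $g_j(z_j)-g_{j+1}(z_j)=1$. Concatenating such walks gives a closed walk of value $t$.

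Now take a shortest closed walk of non-zero value in $\bigcup_jQ_j$. It has at least $t$ steps. A repeated vertex or a chord would split it into two shorter closed walks whose values add up to its own. So it is a long hole.
\end{proof}

The neighborhoods of $G$ have VC-dimension at most $k$. Indeed, $k+1$ shattered vertices would lie on one side, and vertices whose traces are the cyclically consecutive pairs would complete a long hole. As adjacency is symmetric, the family of neighborhoods also has dimension at most $k$.

An \emph{$m$-cell} is the set of all vertices of one side that have a prescribed neighborhood within a given set of at most $m$ vertices. By Proposition~\ref{prop:net}, any $p$ such cells have at most $2(pm+1)^k$ non-empty Venn regions. Hence the family of $m$-cells has constant dimension. For a weighting $\mu$ of $V(G)$, define its \emph{density} as
\[
e(\mu)=\sum_{uv\in E(G)}\mu(u)\mu(v).
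\]

\begin{lemma}\label{lem:cell}
There is a constant $m$ with the following property. If $e(\mu)>\theta$, then each side of $G$ contains an $m$-cell $Y$ such that $\mu(Y)\ge\theta/2^{m+1}$ and $\mu(N(u)\cap N(v))\ge\theta/4$ for all $u,v\in Y$, including $u=v$.
\end{lemma}
\begin{proof}
Symmetric differences of two neighborhoods have at most $(p+1)^{2k}$ traces on $p$ points, and hence constant VC-dimension. Take a $(\theta/8)$-net for them, of size at most a constant $m$. It partitions the chosen side into at most $2^m$ cells. The neighborhoods of two vertices in one cell differ by weight less than $\theta/8$.

The density is the sum of $\mu(v)\mu(N(v))$ over the chosen side. So its vertices with $\mu(N(v))\ge\theta/2$ have total weight at least $\theta/2$. Some cell $Y$ of weight at least $\theta/2^{m+1}$ therefore contains such a vertex $v_0$. For $u,v\in Y$, each of $N(u)$ and $N(v)$ misses weight less than $\theta/8$ of $N(v_0)$.
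\end{proof}

We keep this $m$ fixed from now on.

\section{$\beta$-Circumference vs.\ $\beta$-Hypertree Width}\label{sec:hw}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:hw}
Every class of bounded $\beta$-circumference has bounded $\beta$-hypertree width. The converse fails.
\end{theorem}

By Proposition~\ref{prop:agg} we need balanced separators made of few hyperedges. The algorithm will later need separators made of quite different sets. We therefore show that any family of small dimension will do, provided it captures a fixed share of every dense weighting.

\begin{definition}[Absorbing Family]
Let $0<\delta\le\theta$. A family $\cY$ of vertex sets is \emph{$(d,\delta)$-absorbing} if
\begin{enumerate}
\item it contains all singletons and has dimension at most $d$, and
\item for every weighting $\mu$ with $e(\mu)>\theta$ there is a $Y\in\cY$ with $\mu(Y)\ge\delta$.
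\end{enumerate}
It is \emph{weakly $(d,\delta)$-absorbing} if this holds with $e(\mu)>2\theta$ in place of $e(\mu)>\theta$.
\end{definition}

\begin{theorem}\label{thm:sep}
For all $d,\delta$ and $\varepsilon>0$ there is a constant $h$ such that the following holds. If $\cY$ is weakly $(d,\delta)$-absorbing and $r$ is a weighting of $V(G)$, then there is a union $Z$ of at most $h$ members of $\cY$ such that $r(K)\le\varepsilon$ for every component $K$ of $G-Z$.
\end{theorem}

Fix such a family $\cY$. A weighting $\mu$ is \emph{light} if $\mu(Y)<\delta$ for all $Y\in\cY$. A light weighting has density at most $2\theta$ and gives each vertex weight less than $\theta$. Summing over ordered pairs, we get
\begin{equation}\label{eq:light}
\sum_{u,v\text{ equal or adjacent}}\mu(u)\mu(v)\le5\theta .
\end{equation}

\begin{lemma}\label{lem:minimax}
There is a constant $h_0$ with the following properties.
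\begin{enumerate}
\item Suppose that for every union $Z$ of at most $h_0$ members of $\cY$ we are given a weighting $\mu_Z$ with $\mu_Z(Z)=0$. Then some convex combination of the $\mu_Z$ is light.
\item For every collection of pairwise touching sets of size $t$, some union of at most $h_0$ members of $\cY$ meets all of them.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ be a probability distribution on $\cY$. A $(\delta/2)$-net gives at most $h_0$ members whose union $Z$ contains every $v$ with $\pi\{Y\mid v\in Y\}\ge\delta/2$. Then $\sum_Y\pi(Y)\mu_Z(Y)\le\delta/2$. As $\pi$ was arbitrary, the minimax theorem gives (1).

If (2) fails, let $\mu_Z$ be uniform on a set of the collection that avoids $Z$. For every convex combination, the sum in~\eqref{eq:light} is at least $1/t^2>5\theta$. This contradicts (1).
\end{proof}

For a connected set $K$ and $x\in K$, let $K(x,i)$ be the ball of radius $i$ around $x$ in $G[K]$. The next lemma is the Gy\'arf\'as path argument (see~\cite{GLPPR}).

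\begin{lemma}\label{lem:gy}
For every weighting $r$ and connected set $K$ there is an $x\in K$ such that all components of $K\setminus K(x,t)$ have weight at most $1/2$.
\end{lemma}
\begin{proof}
We work in $G[K]$ and may assume $r(K)>1/2$. Put $M_0=K$ and choose any $p_1\in K$. Given $p_1,\dots,p_i$, let $M_i$ be the component of $M_{i-1}\setminus N[p_i]$ of weight greater than $1/2$, if there is one. Then let $p_{i+1}$ be a vertex of $M_{i-1}\cap N(p_i)$ with a neighbor in $M_i$. It exists because $M_{i-1}$ is connected and meets $N[p_i]$. This produces an induced path, and we stop at the first $j$ for which $M_j$ does not exist.

Let $y\in N(M_{j-1})$. Then $y$ is adjacent to some $p_i$ with $i<j$, and we take $i$ largest. Lemma~\ref{lem:window} with $W=M_{j-1}\cup\{y\}$ gives $j-i\le t-1$. Hence $K(p_j,t)$ contains both $N(M_{j-1})$ and $N[p_j]$. Each component of $K\setminus K(p_j,t)$ thus avoids $M_{j-1}$ or lies in $M_{j-1}\setminus N[p_j]$. In both cases its weight is at most $1/2$.
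\end{proof}

\begin{lemma}\label{lem:step}
For every probability distribution $r$ on $V(G)$ there is a union $Z$ of at most $2h_0$ members of $\cY$ such that all components of $G-Z$ have weight at most $1-\eta$.
\end{lemma}
\begin{proof}
Suppose not. For each union $Z$ of at most $h_0$ members, let $K_Z$ be the component of $G-Z$ of weight greater than $1-\eta$, and let $x_Z\in K_Z$ be given by Lemma~\ref{lem:gy}. In the two claims we fix $Z$ and write $K$ and $x$ for $K_Z$ and $x_Z$.

\medskip\noindent\textbf{Claim 1.} \emph{Every component $M$ of $K\setminus K(x,3t)$ has $r(M)<\eta$.}

Put $S=K(x,t)$. Consider the induced paths in $K\setminus S$ that end in $M$ and whose first vertex, and no other, has a neighbor in $S$. Each has more than $t$ vertices. We call its first $t$ vertices its \emph{head}. Heads lie in $K(x,2t)$ and so do not touch $M$.

Any two heads touch. To see this, suppose that paths $P,P'$ have heads $I,I'$ that do not. If $P'$ touches $I$, then the connected set $S\cup I$ touches the first vertex of $P'$ and a vertex beyond $I'$, but not the other $t-1$ vertices of $I'$. If $P'$ does not touch $I$, then the connected set $S\cup P'\cup M$ touches both ends of $P$, but not the other $t-1$ vertices of $I$. Both cases contradict Lemma~\ref{lem:window}.

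By Lemma~\ref{lem:minimax}(2), a union $Z'$ of at most $h_0$ members meets all heads. A component of $G-(Z\cup Z')$ that meets both $M$ and $S$ would contain one of our paths, which is impossible. So every component either lies in $K\setminus S$ and has weight at most $1/2$, or avoids $M$ and has weight at most $1-r(M)$. Our assumption now gives $r(M)<\eta$, which proves the claim.

\medskip
For $v\in K_Z$, fix a shortest path from $x_Z$ to $v$ in $G[K_Z]$ and call it the \emph{leg} $L(Z,v)$. For $v\notin K_Z$ the leg is empty. The \emph{stub} of a leg consists of its first $5t$ vertices, or all of them if there are fewer.

\medskip\noindent\textbf{Claim 2.} \emph{Suppose $v$ and $v'$ are not in a common component of $K\setminus K(x,3t)$. If a connected set $W$ touches both $L(Z,v)$ and $L(Z,v')$, then it touches one of their stubs.}

Otherwise both legs extend beyond their stubs, and their parts outside $K(x,3t)$ lie in different components of $K\setminus K(x,3t)$. The connected set $W\cup L(Z,v')$ touches $L(Z,v)$ at $x$ and beyond its stub. It does not touch the vertices of $L(Z,v)$ at distances $3t+2,\dots,5t-1$ from $x$. This contradicts Lemma~\ref{lem:window} and proves the claim.

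\medskip
Let $\mu_Z(u)$ be $1/(5t)$ times the probability, for $v$ drawn from $r$, that $u$ lies in the stub of $L(Z,v)$. This is a weighting with $\mu_Z(Z)=0$. By Lemma~\ref{lem:minimax}(1), there is a distribution on the sets $Z$ under which the average of $\mu_Z$ is light. A \emph{random leg} is $L(Z,v)$, where $Z$ has this distribution and $v$ is drawn independently from $r$. By~\eqref{eq:light}, the stubs of two independent random legs touch with probability at most $25t^2\cdot5\theta=\eta$.

Let $W$ be a random set, connected or empty, that is independent of a random leg. Then
\begin{equation}\label{eq:square}
\Pr[W\text{ touches the leg}]^2\le 2\Pr[W\text{ touches its stub}]+\eta .
\end{equation}
For fixed $W$ and $Z$, this follows by drawing $v$ and $v'$ independently: by Claim~1, the hypothesis of Claim~2 fails with probability at most $\eta$. Averaging over $W$ and $Z$ preserves the inequality, by convexity of the square.

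First apply~\eqref{eq:square} with $W$ the stub of another random leg. It shows that a stub touches an independent leg with probability at most $\sqrt{3\eta}$. Then apply it with $W$ an entire random leg. Two independent legs thus touch with probability at most
\[
\bigl(2\sqrt{3\eta}+\eta\bigr)^{1/2}\le3\eta^{1/4}=\frac1{4t^2}.
\]

Finally, draw $Z_j$ and $v_j$ for $j\in\mathbb Z_t$, all independently, and put $Q_j=L(Z_j,v_j)\cup L(Z_j,v_{j+1})$. One of the $2t$ legs is empty with probability at most $2t\eta<1/2$. Two non-consecutive sets $Q_i,Q_j$ depend on disjoint sets of draws, so they touch with probability at most $1/t^2$. There are fewer than $t^2/2$ such pairs. Hence in some outcome no leg is empty and no such pair touches. Then each $Q_j$ is connected and $v_{j+1}\in Q_j\cap Q_{j+1}$, which contradicts Lemma~\ref{lem:ring}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
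We proceed in rounds. In each round, for each of the at most $1/\varepsilon$ current components of weight greater than $\varepsilon$, apply Lemma~\ref{lem:step} to $r$ conditioned on that component and delete the resulting set. After $i$ rounds all components have weight at most $\max\{\varepsilon,(1-\eta)^i\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hw}]
Let $\cir(H)\le k$ and let $G$ be the incidence graph of $H$. Let $\cY$ consist of the singletons of $G$ and the sets $N(f)$ for $f\in E(H)$. If $e(\mu)>\theta$, then $\mu(N(f))>\theta$ for some $f$. So $\cY$ is $(k+1,\theta)$-absorbing.

Given a non-empty $X\subseteq E(H)$, apply Theorem~\ref{thm:sep} to the uniform distribution on $X$ with $\varepsilon=1/2$. Form $S$ by taking $f$ for each chosen member $\{f\}$ or $N(f)$, and an edge containing $v$, if there is one, for each chosen $\{v\}$ with $v\in V(H)$. A component of $H-\bigcup S$, together with the edges that meet it, is connected in $G-Z$. It therefore meets at most half of $X$, and Proposition~\ref{prop:agg} applies. Deleting edges does not increase $\cir$, so the bound holds for all subhypergraphs.

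Cycle graphs have $\beta$-hypertree width two and unbounded $\beta$-circumference.
\end{proof}

\section{A Separation Game}\label{sec:game}

If we apply Theorem~\ref{thm:sep} recursively, then a component at depth $\log n$ may border on $\log n$ separators. A table over such components would have superpolynomial size. We now show that constantly many sets at a time are enough, provided that components are sometimes allowed to grow again.

Fix a $(d,\delta)$-absorbing family $\cB$ of one-sided sets. A set is \emph{$c$-cheap} if it is a union of at most $c$ members of $\cB$. A \emph{$c$-piece} is a component of $G-Z$ for a $c$-cheap set $Z$.

\begin{definition}[Rank]
No $c$-piece has $c$-rank at most $0$. A $c$-piece $K$ has \emph{$c$-rank at most $j+1$} if there is a $c$-cheap set $Z$ such that all components of $G-Z$ that meet $K$ have $c$-rank at most $j$.
\end{definition}

In the language of games, one player repeatedly announces a cheap set, and the other must move to one of the resulting components that meets her current one. The rank bounds the number of rounds until she has no move.

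\begin{theorem}\label{thm:game}
There is a constant $c^*$ such that every component of $G$ has $c^*$-rank at most $2|V(G)|$.
\end{theorem}

Since the pieces may grow, we measure progress by a larger region that only shrinks. This region is bounded by sets of a simple form, which need not be cheap.

\begin{definition}[Fence]
A \emph{fence} is a singleton or a closed neighborhood $N[u]$. A set $Y$ is \emph{$c$-fenced} if there is a $c$-cheap set $Z$, its \emph{certificate}, such that for every component $K$ of $G-Z$ the set $Y$ can be covered by at most $c$ fences that are disjoint from $K$.
\end{definition}

Singletons are $1$-fenced. A fenced set avoids all components of $G-Z$, so it is contained in its certificate $Z$.

\begin{lemma}\label{lem:fenced}
There are constants $c,d',\delta'$ for which $G$ has a $(d',\delta')$-absorbing family of $c$-fenced sets.
\end{lemma}
\begin{proof}
We replace the members of $\cB$ one side at a time. Let $\cY$ be an absorbing family with constant parameters whose members are one-sided and contained in $c_1$-cheap sets, where $c_1$ is a constant. Let $\cY'$ consist of
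\begin{itemize}
\item all singletons,
\item the members of $\cY$ that lie in $A$, and
\item the $c_2$-fenced $m$-cells that lie in $B$,
\end{itemize}
for a constant $c_2\ge c_1$ chosen below. This family has constant dimension. We show that it is absorbing with constant parameters.

Let $e(\mu)>\theta$ and take the cell $Y\subseteq B$ from Lemma~\ref{lem:cell}. Apply Theorem~\ref{thm:sep} to $\cY$ and the restriction of $\mu$ to $A$. We get a union $Z_0$ of at most $h$ members such that $\mu(K_0\cap A)\le\theta/16$ for every component $K_0$ of $G-Z_0$. If $\mu(Z_0\cap A)>\theta/16$, then a member of $\cY$ inside $A$ has weight at least $\theta/(16h)$, and we are done.

Otherwise we show that $Y$ is $c_2$-fenced, which suffices as $\mu(Y)\ge\theta/2^{m+1}$. Let $Z\supseteq Z_0$ be $hc_1$-cheap. A component $K$ of $G-Z$ lies in a component $K_0$ of $G-Z_0$. Since $N[K_0]\subseteq K_0\cup Z_0$, we have $\mu(N[K_0]\cap A)\le\theta/8$. Every $y\in Y$ has $\mu(N(y))\ge\theta/4$, and hence $\mu(N(y)\setminus N[K_0])\ge\theta/8$. A $(\theta/8)$-net for $\mu$ restricted to $A\setminus N[K_0]$ gives constantly many vertices $u\notin N[K_0]$ whose neighborhoods cover $Y$. The fences $N[u]$ are disjoint from $K$. We take $c_2$ to be the larger of $hc_1$ and the bound on the size of the net.

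The members of $\cY'$ are again one-sided and contained in $c_2$-cheap sets. Apply the construction to $\cB$, and then to the result with $A$ and $B$ exchanged. All members of the final family are fenced.
\end{proof}

The advantage of fences is that we can keep their number bounded. A fence $N[u]$ has a center $u$ with no neighbor in the region, and so we can separate the centers from each other.

\begin{lemma}\label{lem:compress}
Let $\cY$ be $(d',\delta')$-absorbing and let $c$ be a constant. There are constants $h$ and $s$ with the following property. Let $\cF$ be a set of at most $s$ fences and let $R$ be a component of $G-\bigcup\cF$. Then we can choose at most $h$ members of $\cY$ so that, for every set $\cN$ of at most $hc$ fences covering them and every component $R'$ of $R\setminus\bigcup\cN$,
\begin{enumerate}
\item $|R'|<|R|$, and
\item $R'$ is a component of $G-\bigcup\cF'$ for some $\cF'\subseteq\cF\cup\cN$ with $|\cF'|\le s$.
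\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_1\ge1$ be the constant of Theorem~\ref{thm:sep} for the parameters $d'+k+3$, $\delta'$ and $1/2$. Put $h=h_1+1$. Let $b$ bound the size of $1/(4h_1)$-nets for the neighborhoods of $G$, and put
\[
s=hc+12(hc+b+h_1).
\]
One chosen member is a singleton in $R$, which ensures (1). For (2) it suffices to find at most $s$ fences in $\cF\cup\cN$ that cover $N(R')$. Note that $N(R')\setminus\bigcup\cN\subseteq N(R)\subseteq\bigcup\cF$.

If $|\cF|\le s-hc$, we keep all fences. Otherwise we have to discard $hc$ fences of $\cF$. Divide $\cF$ into singletons, fences with center in $A$, and fences with center in $B$. One of the three classes has at least $4(hc+b+h_1)$ members.

\emph{Case 1: the class consists of the singletons $\{u\}$, $u\in U$.} Apply Theorem~\ref{thm:sep} to the uniform distribution on $U$ and choose the resulting members, with union $Z$. Then $R'$ lies in a component $K$ of $G-Z$ that contains at most half of $U$. A vertex of $U\cap N(R')$ lies in $K$ or in $Z\subseteq\bigcup\cN$. So we can discard all $\{u\}$ with $u\in U\setminus K$.

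\emph{Case 2: the class consists of the fences $N[u]$, $u\in U$, with $U$ one-sided.} Take a net $U_0\subseteq U$ of size at most $b$ such that every vertex with at least $|U|/(4h_1)$ neighbors in $U$ has a neighbor in $U_0$. Put
\[
\partial=\bigl(N(R)\cap N(U)\bigr)\setminus N(U_0),\qquad G'=G[R\cup\partial\cup U].
\]
The sets $R$, $\partial$ and $U$ are disjoint, and all edges of $G'$ at $U$ lead to $\partial$. Let $\cY'$ consist of the sets $Y\cap(R\cup\partial)$ for $Y\in\cY$, the sets $N(y)\cap U$ for $y\in\partial$, and the singletons of $U$. It has dimension at most $d'+k+3$, and each member contains at most $|U|/(4h_1)$ vertices of $U$.

The family $\cY'$ is weakly absorbing in $G'$. Indeed, let $\mu$ give weight less than $\delta'$ to all its members. Then the restriction of $\mu$ to $R\cup\partial$ has density at most $\theta$, because $\cY$ is absorbing. The edges at $U$ contribute $\sum_{y\in\partial}\mu(y)\mu(N(y)\cap U)\le\delta'\le\theta$.

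Apply Theorem~\ref{thm:sep} to $G'$, $\cY'$ and the uniform distribution on $U$, obtaining a union $Z$ of at most $h_1$ members. For each of them that has the form $Y\cap(R\cup\partial)$, choose $Y$. Then $Z\setminus U\subseteq\bigcup\cN$, so $R'$ lies in a component $K$ of $G'-Z$. We discard $N[u]$ for all $u\in U\setminus(K\cup Z\cup U_0)$. These are at least
\[
|U|-\tfrac12|U|-\tfrac14|U|-b\ge hc
\]
fences. Suppose that some $y\in N(R')$ is left uncovered. Then $y\in N(R)$ and $y\in N[u]$ for a discarded fence $N[u]$. As $u$ has no neighbor in $R$, we have $y\neq u$. Moreover $y\notin N(U_0)$ and $y\notin\bigcup\cN$, so $y\in\partial\setminus Z$. Since $y$ has a neighbor in $R'$, it lies in $K$. But then $u\in K\cup Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Take the family $\cY$ of $c$-fenced sets from Lemma~\ref{lem:fenced} and the constants $h,s$ from Lemma~\ref{lem:compress}. Put $c^*=(s+h)c$. A \emph{position} consists of
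\begin{itemize}
\item a set $\cF$ of at most $s$ fences, with a $c$-cheap set $Z_F$ for each $F\in\cF$, and
\item a component $K$ of $G-\bigcup_{F\in\cF}Z_F$,
\end{itemize}
such that for each $F\in\cF$ the component of $G-Z_F$ containing $K$ is disjoint from $F$. In particular, $K$ lies in a component $R$ of $G-\bigcup\cF$, the \emph{region} of the position. We show by induction on $|R|$ that $K$ has $c^*$-rank at most $2|R|$. The theorem is the case $\cF=\emptyset$.

Choose members $Y_1,Y_2,\dots$ of $\cY$ by Lemma~\ref{lem:compress}, with certificates $Z_1,Z_2,\dots$. The set $Z'=\bigcup_{F\in\cF}Z_F\cup\bigcup_iZ_i$ is $c^*$-cheap. It suffices to show that every component $K'$ of $G-Z'$ that meets $K$ has rank at most $2|R|-1$. Note that $K'\subseteq K$.

For each $i$, cover $Y_i$ by at most $c$ fences that are disjoint from the component of $G-Z_i$ containing $K'$. For each of these fences $F$ that has no set $Z_F$ yet, put $Z_F=Z_i$. Let $\cN$ be the set of all these fences, and let $R'$ be the component of $R\setminus\bigcup\cN$ containing $K'$. Take $\cF'$ from Lemma~\ref{lem:compress}, put $Z''=\bigcup_{F\in\cF'}Z_F\subseteq Z'$, and let $K''$ be the component of $G-Z''$ containing $K'$.

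For $F\in\cF'$, the sets $K'$ and $K''$ lie in the same component of $G-Z_F$, and this component is disjoint from $F$. So $\cF'$ and $K''$ form a position. Its region is $R'$, and by induction $K''$ has rank at most $2|R|-2$. Since $K''$ is the only component of $G-Z''$ that meets $K'$, the rank of $K'$ is at most $2|R|-1$.
\end{proof}

\section{$\beta$-Circumference \& Conjunctive Queries with Negation}\label{sec:cq}

We can now state our main results.

\begin{theorem}\label{thm:cq}
For every fixed $k$, given a \cqneg{} $q$ with $\cir(H(q))\le k$ and a database $D$, we can decide whether $q$ has a satisfying assignment over $D$ in time polynomial in the total size of $q$ and $D$.
\end{theorem}

\begin{theorem}\label{thm:opt}
For every fixed $k$, given a weighted formula $\Phi$ with $\cir(H(\Phi))\le k$, we can compute an assignment of minimum cost in polynomial time.
\end{theorem}

\subsection{Relation to Previous Work}\label{sec:prev}

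Brault-Baron~\cite{BB} reduces arbitrary domains to the Boolean domain by binary encoding. Lanzinger~\cite{L} observes that this can multiply $\nsw$ by the logarithm of the domain size, and he has to work around it. By Lemma~\ref{lem:twins} the encoding is harmless here. What we lose is the elimination ordering that drives the algorithms of~\cite{BB,L,CCIS}.

The closest methods come from graph algorithms. Gartland, Lokshtanov, Pilipczuk, Pilipczuk and Rz\k{a}\.zewski~\cite{GLPPR} find maximum-weight sparse induced subgraphs in quasi-polynomial time in graphs without long holes. Our stubs play the role of the cores of their connectors. Hajebi and Spirkl~\cite{HS} bound the tree-independence number of graphs that exclude an induced path and an induced biclique, a result in the spirit of Theorem~\ref{thm:hw}. Huang and Zhou~\cite{HZ} solve list $3$-coloring in polynomial time in graphs without long induced paths. Their separation theorem combines minimax, sampling and a chain of random paths, and Lemmas~\ref{lem:cell}, \ref{lem:minimax} and~\ref{lem:step} follow this scheme. Their paths have bounded length and ours do not, which is why Claims~1 and~2 are needed. The idea of a table that reassembles a canonical optimum from overlapping parts is from the container method of Abrishami, Chudnovsky, Pilipczuk, Rz\k{a}\.zewski and Thomass\'e~\cite{ACPRT}.

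Negation adds a further difficulty. The hypergraph says nothing about signs, so the relation ``this literal satisfies this clause'' can have unbounded VC-dimension even for $\beta$-acyclic formulas. We therefore cannot sample a few true literals that satisfy a large set of clauses. Instead we put entire sets of clauses into a separator without knowing how they are satisfied. Section~\ref{sec:game} makes this possible, because it asks only that the members of $\cB$ are one-sided and form an absorbing family.

\subsection{Splitting a Formula}

Let $G$ be the incidence graph of $\Phi$, with variables $A$ and clauses $B$. Thus $N(C)$ is the set of variables of the clause $C$. Fix an order of the variables, and let $\sigma$ be the lexicographically first assignment of minimum cost. Let $T_C\subseteq N(C)$ be the set of variables whose literal in $C$ is true under $\sigma$. These objects occur only in the analysis.

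Call a set $Y$ of clauses \emph{coherent} if $T_C\cap N(C')\ne\emptyset$ for all $C,C'\in Y$, including $C=C'$. Let $\cB$ consist of
\begin{enumerate}
\item all singletons,
\item the sets $N(C)\cap N(C')$ for clauses $C,C'$ with $T_C\cap N(C')=\emptyset$, and
\item the coherent $m$-cells in $B$.
\end{enumerate}
On a set of the second kind, $\sigma$ falsifies the literals of $C$. Naming $C$ and $C'$ therefore reveals all its values.

\begin{lemma}\label{lem:base}
The family $\cB$ is $(d,\delta)$-absorbing for constants $d$ and $\delta$ that depend only on $k$.
\end{lemma}
\begin{proof}
All members are singletons, $2$-cells or $m$-cells, so the dimension is constant. Let $e(\mu)>\theta$ and take the cell $Y\subseteq B$ from Lemma~\ref{lem:cell}. If $Y$ is coherent, it is a member of weight at least $\theta/2^{m+1}$. Otherwise some $C,C'\in Y$ have $T_C\cap N(C')=\emptyset$, and $N(C)\cap N(C')$ is a member of weight at least $\theta/4$.
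\end{proof}

Let $c^*$ be the constant that Theorem~\ref{thm:game} gives for these $d$ and $\delta$.

A \emph{block} is a pair $(X,\Gamma)$ with $X\subseteq A$ and $\Gamma\subseteq B$. The \emph{local cost} of an assignment to $X$ is the total weight of the clauses of $\Gamma$ in which it satisfies no literal. We order the assignments to $X$ by local cost and break ties lexicographically. The block is \emph{faithful} if every clause $C$ with a variable in $X$ satisfies the following.
\begin{itemize}
\item[(F1)] If $C\in\Gamma$ and $T_C\not\subseteq X$, then $w_C>0$ and $T_C\cap X\ne\emptyset$.
\item[(F2)] If $C\notin\Gamma$ and $T_C\subseteq X$, then $w_C\le0$ and $T_C\ne\emptyset$.
\end{itemize}

\begin{lemma}\label{lem:faithful}
The first assignment in the order of a faithful block $(X,\Gamma)$ is $\sigma|_X$.
\end{lemma}
\begin{proof}
Let $\tau$ be an assignment to $X$. Let $\Delta_C$ be the change in the contribution of a clause $C$ to the local cost when we pass from $\sigma|_X$ to $\tau$. We define this for every clause, as if it belonged to $\Gamma$. It is zero if $C$ has no variable in $X$. Replacing $\sigma|_X$ by $\tau$ inside $\sigma$ changes the cost in $\Phi$ by $\sum_{C:\,T_C\subseteq X}\Delta_C$.

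The clauses in (F1) and (F2) are satisfied by $\sigma|_X$, so they have $\Delta_C\in\{0,w_C\}$. Thus $\Delta_C\ge0$ in (F1) and $\Delta_C\le0$ in (F2), and
\[
\sum_{C:\,T_C\subseteq X}\Delta_C\le\sum_{C\in\Gamma}\Delta_C .
\]
If $\tau$ came before $\sigma|_X$, the replacement would therefore lower the cost of $\sigma$, or keep the cost and give a lexicographically earlier assignment. Both are impossible.
\end{proof}

Two clauses \emph{clash} at a variable if they contain it with opposite signs. The next definition does not refer to $\sigma$. It uses clashes with a single clause to distribute a whole set of clauses among the components.

\begin{definition}[Split]
A \emph{split} is given by at most $c^*$ items. Each item is one of the following:
\begin{itemize}
\item a variable with a truth value,
\item a set $N(C)\cap N(C')$ with the values that falsify the literals of $C$ on it, or
\item a set $Y$ of clauses that is a singleton or an $m$-cell, with a \emph{tag}.
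\end{itemize}
The values must be consistent, so that they form a partial assignment $\rho$. Let $Z$ be the set of all variables and clauses in the items. A tag is \textsf{all}, \textsf{none}, or a pair $(C_0,K_0)$, where $C_0\in Y$ and $K_0$ is a component of $G-Z$.

The split has a block $(X,\Gamma)$ for each component $K$ of $G-Z$. Here $X=K\cap A$, and $\Gamma$ consists of
\begin{enumerate}
\item the clauses in $K$ that $\rho$ does not satisfy,
\item the clauses of every item tagged \textsf{all}, and
\item for every item $Y$ tagged $(C_0,K_0)$, the clauses $C\in Y$ with $w_C>0$ that pass the following \emph{test}. If $K\ne K_0$, then $C$ must clash with $C_0$ at a variable in $X$. If $K=K_0$, then $C$ must not clash with $C_0$ at any variable outside $X$.
\end{enumerate}
\end{definition}

There are polynomially many $m$-cells, items and tags. So there are polynomially many splits, and they can be listed with their blocks in polynomial time.

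\begin{lemma}\label{lem:split}
For every $c^*$-cheap set $Z$ there is a split with this set $Z$ in which $\rho$ agrees with $\sigma$ and all blocks are faithful.
\end{lemma}
\begin{proof}
Take the members of $\cB$ that form $Z$ as items, with the values of $\sigma$ on the variables. A set $Y=\{C\}$ with $T_C=\emptyset$ gets the tag \textsf{all}. Every other set $Y$ of clauses is coherent. If there are a $C_0\in Y$ and a component $K_0$ of $G-Z$ with $T_{C_0}\subseteq K_0$, then $Y$ gets one such pair as its tag. Otherwise it gets \textsf{none}.

Let $(X,\Gamma)$ be the block of a component $K$. For a clause $C$ of an item tagged $(C_0,K_0)$, we claim that
\begin{equation}\label{eq:test}
T_C\subseteq X\ \Longrightarrow\ C\text{ passes the test}\ \Longrightarrow\ T_C\cap X\ne\emptyset .
\end{equation}
Put $J=T_C\cap N(C_0)$, which is non-empty by coherence. Outside $K_0$ all literals of $C_0$ are false, so there $C$ clashes with $C_0$ exactly at the variables of $J$. The test therefore says $J\cap X\neq\emptyset$ if $K\ne K_0$, and $J\subseteq X$ if $K=K_0$. In both cases~\eqref{eq:test} follows.

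Now let $C$ have a variable in $X$, so that $C\in K\cup Z$. If $C\in K$, then $\rho$ assigns all variables of $C$ outside $X$. Hence $C\in\Gamma$ if and only if $T_C\subseteq X$, and there is nothing to check.

Let $C\in Z$. In the situation of (F1) we have $T_C\ne\emptyset$, so $C$ entered $\Gamma$ by rule (3). Then $w_C>0$, and $T_C\cap X\ne\emptyset$ by~\eqref{eq:test}. In the situation of (F2), take an item $Y$ containing $C$. Its tag is not \textsf{all}, as $C\notin\Gamma$. So $Y$ is coherent and $T_C\ne\emptyset$. Its tag is not \textsf{none} either, as $T_C\subseteq K$. By~\eqref{eq:test}, $C$ passes the test, and it can only have been left out because $w_C\le0$.
\end{proof}

\subsection{The Recombination Procedure}

The algorithm cannot tell which splits are the ones from Lemma~\ref{lem:split}, and so it uses all of them.

\begin{enumerate}
\item List all splits. For each block $(X,\Gamma)$ that occurs, store an arbitrary assignment to $X$.
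\item Repeat the following round $2|V(G)|$ times.
\begin{enumerate}
\item For each split, form a \emph{candidate} assignment to all variables by combining its $\rho$ with the stored assignments of its blocks.
\item For each block $(X,\Gamma)$, compare its stored assignment with the restrictions of all candidates to $X$. Store the one that comes first in the order of the block.
\end{enumerate}
\item Combine and output the stored assignments of the blocks of the split with no items.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The procedure runs in polynomial time. By Lemma~\ref{lem:faithful}, a faithful block $(X,\Gamma)$ stores $\sigma|_X$ as soon as some candidate agrees with $\sigma$ on $X$, and it keeps this value from then on.

We show by induction on $j$ that if a $c^*$-piece $K$ has rank at most $j$, then after $j$ rounds every listed faithful block with $X=K\cap A$ stores $\sigma|_X$. For $j=0$ this is vacuous. Let $Z$ witness that $K$ has rank at most $j+1$, and consider the split for $Z$ from Lemma~\ref{lem:split}. Its candidate in round $j+1$ agrees with $\sigma$ on $Z\cap A$. By induction, it also agrees with $\sigma$ on every component of $G-Z$ that meets $K$. So it agrees with $\sigma$ on $K\cap A$, as required.

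The blocks of the split with no items are faithful and correspond to the components of $G$. By Lemma~\ref{lem:base} and Theorem~\ref{thm:game}, these have rank at most $2|V(G)|$. Hence the output is $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cq}]
We may assume that the domain $\mathit{Dom}$ has at least two elements and that every literal has a variable. Encode domain elements by strings of $\lceil\log_2|\mathit{Dom}|\rceil$ bits, and replace each query variable by that many Boolean variables.

For each literal, and each tuple of its relation that respects repeated variables, create a clause on the bits of the literal's variables that is falsified exactly by the code of the tuple. Give it weight $-1$ if the literal is positive and $+1$ if it is negative. For each query variable and each unused bit string, create a clause of weight $+1$ on the bits of that variable that is falsified exactly by this string. If a clause is created several times, add its weights.

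An assignment falsifies at most one clause of each literal. If $q$ has $p$ positive literals, then every assignment therefore has cost at least $-p$, with equality exactly when it encodes a satisfying assignment of $q$. The formula has polynomial size. Its incidence graph arises from that of $H(q)$ by attaching a leaf to each variable and then copying and deleting vertices. By Lemma~\ref{lem:twins}, Theorem~\ref{thm:opt} applies.
\end{proof}

\subsection{SAT Parameterized by $\beta$-Circumference}

With positive weights, Theorem~\ref{thm:opt} gives polynomial-time algorithms for SAT and weighted MaxSAT under bounded $\beta$-circumference. Unlike for nest-set width, we cannot expect the exponent to be independent of the parameter.

\begin{theorem}\label{thm:w1}
SAT and \cqneg{} evaluation are $\mathsf{W[1]}$-hard when parameterized by $\beta$-circumference.
\end{theorem}
\begin{proof}
Given a graph and $\ell\ge3$, let the relation $R$ list the pairs of equal or non-adjacent vertices. The query $\bigwedge_{1\le i<j\le\ell}\neg R(x_i,x_j)$ is satisfiable if and only if the graph has a clique of size $\ell$. It has $\ell$ variables and hence $\beta$-circumference at most $\ell$. All its literals are negative, so the encoding above produces an equisatisfiable CNF formula, again of $\beta$-circumference at most $\ell$.
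\end{proof}

\section{Conclusion \& Outlook}\label{sec:end}

A bound on the length of $\beta$-cycles was known to be necessary for bounded nest-set width. We have shown that such a bound is by itself sufficient for polynomial-time \cqneg{} evaluation, SAT and weighted MaxSAT, and for bounded $\beta$-hypertree width.

The main question we leave open is counting. Our table follows a single optimal assignment through overlapping subproblems, and it does not partition the set of solutions. We do not know whether \#SAT is solvable in polynomial time under bounded $\beta$-circumference, as it is under $\beta$-acyclicity~\cite{BCM}. It would also be interesting to know whether an exponent linear in $k$ is possible, and whether there is a simple algorithm when all $\beta$-cycles have length three.

\begin{thebibliography}{99}
\bibitem{ACPRT} T.~Abrishami, M.~Chudnovsky, M.~Pilipczuk, P.~Rz\k{a}\.zewski, and S.~Thomass\'e. Induced subgraphs of bounded treewidth and the container method. In \emph{SODA}, 2021.
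\bibitem{AGG} I.~Adler, G.~Gottlob, and M.~Grohe. Hypertree width and related hypergraph invariants. \emph{European J. Combin.} 28(8), 2007.
\bibitem{BB} J.~Brault-Baron. A negative conjunctive query is easy if and only if it is beta-acyclic. In \emph{CSL}, 2012.
\bibitem{BCM} J.~Brault-Baron, F.~Capelli, and S.~Mengel. Understanding model counting for $\beta$-acyclic CNF-formulas. In \emph{STACS}, 2015.
\bibitem{CCIS} F.~Capelli, N.~Carmeli, O.~Irwin, and S.~Salvati. Direct access for conjunctive queries with negations. arXiv:2310.15800.
\bibitem{DK} A.~Del Pia and A.~Khajavirad. Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization. arXiv:2410.23045.
\bibitem{GLPPR} P.~Gartland, D.~Lokshtanov, M.~Pilipczuk, M.~Pilipczuk, and P.~Rz\k{a}\.zewski. Finding large induced sparse subgraphs in $C_{>t}$-free graphs in quasipolynomial time. In \emph{STOC}, 2021. arXiv:2007.11402.
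\bibitem{GP} G.~Gottlob and R.~Pichler. Hypergraphs in model checking: acyclicity and hypertree-width versus clique-width. In \emph{ICALP}, 2001.
\bibitem{HS} S.~Hajebi and S.~Spirkl. Tree-alpha and excluding finitely many graphs. arXiv:2605.01223.
\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{HZ} S.~Huang and Y.~Zhou. List $3$-coloring graphs with no long induced paths. arXiv:2612.45155.
\bibitem{L} M.~Lanzinger. Tractability beyond $\beta$-acyclicity for conjunctive queries with negation. In \emph{PODS}, 2021. arXiv:2007.08876.
\bibitem{OPS} S.~Ordyniak, D.~Paulusma, and S.~Szeider. Satisfiability of acyclic and almost acyclic CNF formulas. \emph{Theoret. Comput. Sci.} 481, 2013.
\bibitem{STV} S.~H. S{\ae}ther, J.~A. Telle, and M.~Vatshelle. Solving \#SAT and MaxSAT by dynamic programming. \emph{J. Artif. Intell. Res.} 54, 2015.
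\bibitem{Sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13, 1972.
\end{thebibliography}

\end{document}
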